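# A Square-Root Law for Imitating Near-Optimal Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to turn reinforcement learning (RL) into supervised learning is to keep the trajectories whose reward reaches a threshold and fit a Markov policy to them. Lin and Zhou (2019) justify this step by assuming that some policy is uniform over those trajectories. We ask how often the fitted policy reaches the threshold when that assumption is dropped. For deterministic problems with horizon $T$ and $S$ states per step, $2\le S\le T$, the worst-case probability is $\exp(-\Theta(\sqrt{ST}))$, uniformly in the number of actions $m\ge2$. With no limit on states and actions, the worst case is exactly $1/T!$. The loss is caused by having more data. A policy fitted to $N$ trajectories always succeeds with probability at least $1/N$, and on our hard instances this order is correct up to $N=\exp(\Omega(\sqrt{ST}))$. The guarantees also hold for the Markov clone of any history-dependent expert that surely meets the threshold in a stochastic environment.

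## 1 Introduction

Imitating one's own best episodes is among the simplest forms of off-policy learning. In the framework of Lin and Zhou (2019), a trajectory is *near-optimal* if its reward is at least a threshold $c$. The *long-term performance* of a policy is its probability of generating such a trajectory. Jensen's inequality bounds this objective from below by a log-likelihood, which is then maximized by supervised learning.

Their analysis assumes a *uniformly near-optimal policy* (UNOP), whose trajectories are uniform over the near-optimal set. They single out its existence as the main uncertainty in their theory. For Markov policies the assumption can fail even under deterministic dynamics. One good trajectory may lose reward early and another may lose it late. If they meet at a state, the imitator can incur both losses.

This raises a quantitative question. **If a policy is fitted perfectly to all near-optimal trajectories, how likely is it to produce one?** Its expected reward is at least $c$, but a mean does not control this probability. Jensen's inequality gives $m^{-T}$, where $m$ is the number of actions, and choosing actions uniformly at random already guarantees that much.

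We show that the worst case follows a square-root law in the total number of states. With two states per step, the long-term performance can be as small as $\exp(-\Theta(\sqrt T))$, and it cannot be smaller. The proof rests on an inequality for finite data sets, applied at all sample sizes and then averaged. We also determine the learning curve on the hard instances, and the exact worst case as a function of the horizon alone.

## 2 Related works

**RL as Supervised Learning.** Refitting a policy to good episodes goes back at least to Dayan and Hinton (1997) and the cross-entropy method (Rubinstein, 1999). It also appears as percentile behavior cloning (Chen et al., 2021). Russo (2026) proves that imitating successes never lowers the success probability, in a model where the terminal state determines success. A reward threshold fits that model once the accumulated reward is part of the state. We study policies that do not observe it.

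**Markov Clones of History-Dependent Experts.** A time-dependent Markov policy can reproduce the state-action marginals of any policy, and hence its expected reward (Derman and Strauch, 1966). Laroche et al. (2022) show that the expert's trajectory law is absolutely continuous with respect to the clone's. In our terms, the long-term performance is positive. Lazzati and Metelli (2025) show that Markov policies cannot in general match an expert's return distribution, whereas policies that observe the accumulated reward can. Haroon and Fleming (2026) certify the safety of a filtered training set and stress that the certificate does not cover the cloned policy. We know of no earlier bound in terms of the size of the MDP beyond the one from Jensen's inequality.

**Small Deviations.** The probability that a sum of independent variables falls on a given side of a point near its mean is studied by Samuels (1966), Feige (2006), and Alon et al. (2012). A standard argument in the related problem of nonnegative $k$-sums is that a partition of a nonnegative total has a nonnegative part. Lemma 1 and the one-state bound in Theorem 4 adapt that argument. Poissonization and the $\chi^2$ change of measure used below are also standard tools.

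## 3 Notations and Problem Setting

We consider a finite Markov decision process (MDP) with horizon $T$ in which the state includes the time step. The states form layers $\mathcal S_0,\dots,\mathcal S_T$, and the first and last layers are singletons. A *transition* $e=(s,a,s')$ joins consecutive layers and has reward $r(e)=r(s,a)$. A trajectory $\tau=(e_1,\dots,e_T)$ visits states $s_0,\dots,s_T$. Logarithms are natural, and Table 1 collects the notation.

| Notations | Definition |
|---|---|
| $n$ | Total number of states |
| $S$, $m$ | Bounds on the number of states per layer and of actions per state |
| $r(\tau)$, $R_{\max}$ | Trajectory reward $\sum_t r(e_t)$, and its maximum |
| $\mathcal T$ | Near-optimal set $\{\tau:r(\tau)\ge c\}$, where $c=R_{\max}-\epsilon$ and $\epsilon\ge0$ |
| $\mu$, $\mu_{\mathcal T}$ | A distribution on trajectories, and the uniform distribution on $\mathcal T$ |
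| $\mu(s),\mu(s,a),\mu(e)$ | Probabilities under $\mu$ of using $s$, $(s,a)$, $e$ |

*Table 1: Notations.*

Adding a constant to every reward, and $T$ times that constant to $c$, leaves $\mathcal T$ unchanged. All our examples can therefore be given positive rewards and $\epsilon\ll R_{\max}$, as in Lin and Zhou (2019).

**Definition 1 (Imitation Policy).** The imitation policy of $\mu$ is $\pi_\mu(a|s)=\mu(s,a)/\mu(s)$, which maximizes $\sum_{s,a}\mu(s,a)\log\pi(a|s)$. We write
$$
\bar\mu(\tau)=\prod_{t=1}^T\frac{\mu(e_t)}{\mu(s_{t-1})},\qquad W(\mu)=\bar\mu(\mathcal T),
$$
with $\bar\mu(\tau)=0$ if some $\mu(e_t)=0$.

The trajectory law of $\pi_\mu$ is $\bar\mu$ if the dynamics are deterministic. The same holds under any dynamics if $\mu$ is the law of a history-dependent policy. In both cases $W(\mu)$ is the long-term performance of $\pi_\mu$. Induction over the layers gives $\bar\mu(e)=\mu(e)$ for every $e$, so the two laws have the same expected reward.

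**Definition 2 (Worst-Case Long-term Performance).** Let $W^*(S,m,T)$ be the infimum of $W(\mu_{\mathcal T})$ over all thresholds $c\le R_{\max}$ and all deterministic MDPs with horizon $T$, at most $S$ states per layer, and at most $m$ actions per state.

**Remark 1.** In a deterministic MDP, a Markov UNOP exists if and only if $W(\mu_{\mathcal T})=1$. Indeed, a Markov law is unchanged by $\mu\mapsto\bar\mu$. Conversely, if $W(\mu_{\mathcal T})=1$, then $\mathcal T$ contains every trajectory assembled from its transitions. Choosing these transitions in proportion to their numbers of completions gives a UNOP. When $\epsilon=0$, preservation of the mean forces $W(\mu_{\mathcal T})=1$, so our question concerns $\epsilon>0$.

## 4 Long-term Performance of Imitation

We begin with an inequality for finite data sets.

**Lemma 1 (Splicing).** If $\nu$ is the empirical distribution of $N$ trajectories in $\mathcal T$, with repetitions allowed, then $W(\nu)\ge1/N$.

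The proof is in Appendix A. Applied directly to $\mu_{\mathcal T}$, the lemma gives only $1/|\mathcal T|$. Applied to random subsamples, it gives much more.

**Theorem 1 (Imitation Guarantee).** Let $\mu$ be any distribution with $\mu(\mathcal T)=1$, in an MDP with $n$ states.

(a) If at most $d$ transitions leave each state, then
$$
W(\mu)\ge\exp\big(-2\sqrt{\kappa_d\,n}\big),\qquad \kappa_d=\sum_{k\ge1}\frac1k\log\Big(1+\frac{d-1}k\Big).
$$

(b) For any number of transitions, $W(\mu)\ge\exp(-60\sqrt n)$.

The proof is in Appendix B. Part (a) has the better constant for small $d$, with $2\sqrt{\kappa_2}<2.25$, and it shows where the square root comes from. Compare $\pi_\mu$ with the policy fitted to $N$ samples. States with $\mu(s)\ll1/N$ are rarely visited, and states with $\mu(s)\gg1/N$ are estimated well. Each state therefore matters at only a bounded range of values of $\log N$. For some $\log N\le\sqrt n$, only $O(\sqrt n)$ states matter, and Lemma 1 transfers at a cost of $\exp(O(\sqrt n))$.

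Our main result is that this guarantee has the right order, already for the uniform distribution and two actions.

**Theorem 2 (Square-Root Law).** For all $m\ge2$ and $2\le S\le T$,
$$
\exp\big(-60\sqrt{ST}\big)\;\le\; W^*(S,m,T)\;\le\;\exp\big(-\sqrt{ST}/400\big).
$$
For $m\ge2$ and $S\ge T\ge2$, we have $m^{-T}\le W^*(S,m,T)\le\exp(-T/400)$.

The proof is in Appendix C. For every fixed $m\ge2$, the theorem determines the exponent for all $S,T\ge2$:
$$
\log\frac1{W^*(S,m,T)}=\Theta\Big(\sqrt{T\min\{S,T\}}\Big).
$$
The hard instances have about $\sqrt{ST}$ routes, each half as common as the previous one. Each route shares a corridor with the next, rarer route, which can afford costly actions there. The imitator copies those actions even when it cannot afford them. Only the rarest route is unaffected.

**Remark 2.** Theorem 2 concerns meeting the threshold itself. Markov's inequality for $R_{\max}-r(\tau)$ gives $\bar\mu(r(\tau)\ge c-\delta)\ge\delta/(\epsilon+\delta)$ for $\delta>0$. For integer rewards and thresholds it gives $W(\mu)\ge1/(\epsilon+1)$. Hard instances must therefore use rewards of very different sizes. Ours use integers with $O(\sqrt{ST}\log(ST))$ bits.

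**Remark 3.** We sample actions from $\pi_\mu$, as in the variant that Lin and Zhou call EPG. Taking the most likely action has no positive guarantee. Place three two-step forks in series, each with one path of reward $0$ and a branch that splits into two paths of reward $-1$. For $c=-2$ there are 19 near-optimal trajectories, and each costly branch is used by 10 of them. The greedy policy takes all three costly branches and always fails.

## 5 Sample Size and Long-term Performance

A policy fitted to one trajectory replays it and surely succeeds. A policy fitted to all of $\mathcal T$ may almost never succeed. The next result describes the passage between these cases.

**Theorem 3 (Decreasing Learning Curve).** Let $2\le S\le T$ and suppose $L=\lfloor\sqrt{ST}/14\rfloor\ge3$. There is a deterministic MDP with horizon $T$, at most $S$ states per layer and two actions per state, and a threshold, with the following property. If $\nu_N$ is the empirical distribution of $N$ independent samples from $\mu_{\mathcal T}$, then
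$$
\frac1N\le\mathbf E\,W(\nu_N)\le\frac{50}N\qquad\text{for all }1\le N\le(10/9)^L .
$$

The proof is in Appendix D. On a single instance, performance thus falls at the fastest order that Lemma 1 allows, over an exponentially long range of sample sizes. The expected reward stays at least $c$ throughout. This does not conflict with the sample complexity bound of Lin and Zhou (2019), which assumes a deterministic uniformly optimal policy.

## 6 Exact Dependence on the Horizon

For large state spaces it is useful to have a guarantee that depends only on $T$. Here the optimal constant can be found.

**Theorem 4 (Exact Horizon Bounds).** Let $T\ge2$.

(a) Every trajectory distribution satisfies $W(\mu)\ge\mu(\mathcal T)^T/T!$. Moreover,
$$
\inf_{S,m}W^*(S,m,T)=\frac1{T!}.
$$

(b) With one state per layer, $\mu(\mathcal T)=1$ implies $W(\mu)\ge1/T$. Moreover,
$$
\inf_mW^*(1,m,T)=\frac1T.
$$

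The proof is in Appendix E. Part (a) also covers experts that sometimes miss the threshold. Part (b) and Theorem 2 show that a second state per layer changes the worst case from $1/T$ to $\exp(-\Theta(\sqrt T))$.

## 7 Conclusions

We determined how much long-term performance survives the reduction from RL to supervised learning when no UNOP is assumed. The worst case is $\exp(-\Theta(\sqrt{ST}))$ for $2\le S\le T$, and exactly $1/T!$ with no limit on size. Additional demonstrations can lower performance in proportion to their number. When the threshold is a hard requirement, this supports giving the policy its accumulated reward as an input. We leave open the best constant in the square-root law, and the exact order when $S/T$ and $m$ both grow. In that regime our bounds place the exponent between $T/400$ and $\log T!$.

## Appendix A. Proof of Lemma 1

Regard the $NT$ transitions in the data as distinct copies. At each interior state, equally many copies arrive and depart. Match them by a uniformly random bijection, independently across states.

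This partitions the copies into $N$ trajectories. Their rewards sum to at least $Nc$, so at least one of them lies in $\mathcal T$.

Now follow a uniformly chosen copy out of $s_0$. At each state the next copy is uniform among those departing, independently of the past. The resulting trajectory has law $\bar\nu$. It is also uniform among the $N$ trajectories of the partition, so $\bar\nu(\mathcal T)\ge1/N$. ∎

## Appendix B. Proof of Theorem 1

Delete all states and transitions of $\mu$-probability zero. Put $\Lambda=-\log W(\mu)$, which is finite because $\mu(\tau)>0$ implies $\bar\mu(\tau)>0$. Given a sample of trajectories, let $k_s$ and $k_e$ count the uses of $s$ and $e$. Call $s$ *visited* if $k_s\ge1$. Both parts use the identity
$$
\int_1^\infty(\Lambda-2\log\lambda)_+\,\frac{d\lambda}\lambda=\frac{\Lambda^2}4. \tag{1}
$$

### B.1 Boundedly many transitions

Draw $N$ independent trajectories from $\mu$, with empirical distribution $\nu$. For a visited nonterminal state $s$, set
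$$
Z_s=\sum_{e\text{ leaving }s}\frac{(k_e/k_s)^2}{\mu(e)/\mu(s)}\;\ge1,
$$
and set $Z_s=1$ for all other states. Lemma 1 and Cauchy–Schwarz give
$$
\frac1{N^2}\le\bar\nu(\mathcal T)^2\le W(\mu)\sum_\tau\frac{\bar\nu(\tau)^2}{\bar\mu(\tau)}\le W(\mu)\prod_{t<T}\max_{s\in\mathcal S_t}Z_s\le W(\mu)\prod_sZ_s .
$$
The third inequality follows by summing out $e_T,e_{T-1},\dots,e_1$ in turn.

Given $k_s=k\ge1$, the counts leaving a nonterminal state $s$ are multinomial with probabilities $\mu(e)/\mu(s)$. Hence $\mathbf E[Z_s\mid k_s=k]\le1+(d-1)/k$. Taking logarithms and expectations, and using Jensen's inequality,
$$
(\Lambda-2\log N)_+\le\sum_s\sum_{k\ge1}\mathbf P\big(\mathrm{Bin}(N,\mu(s))=k\big)\log\Big(1+\frac{d-1}k\Big). \tag{2}
$$
For $0<x\le1$ and $k\ge1$,
$$
\sum_{N\ge1}\frac1N\,\mathbf P\big(\mathrm{Bin}(N,x)=k\big)=\frac1k\sum_{N\ge k}\binom{N-1}{k-1}x^k(1-x)^{N-k}=\frac1k .
$$
Multiply (2) by $1/N$ and sum over $N\ge1$. The right side becomes $n\kappa_d$. The left side is at least the integral in (1), whose integrand is nonincreasing. Thus $\Lambda^2\le4\kappa_dn$. ∎

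### B.2 Arbitrarily many transitions

Fix $\lambda\ge1$ and draw $N\sim\mathrm{Poisson}(\lambda)$ independent trajectories from $\mu$. Then $k_s$ and $k_e$ are Poisson with means $x_s=\lambda\mu(s)$ and $x_e=\lambda\mu(e)$. Counts of distinct transitions at the same time step are independent.

**Step 1: smoothing parallel transitions.** For states $u,v$ in consecutive layers, list the transitions from $u$ to $v$ as $e^1,\dots,e^J$ in nonincreasing order of reward. Let $y_j=\sum_{i\le j}x_{e^i}$ and $x_{uv}=y_J$. Define
$$
Y_{uv}=\max_{1\le j\le J}\;y_j^{-2/3}\Big(\sum_{i\le j}k_{e^i}-y_j\Big)_+ ,
$$
with $x_{uv}=Y_{uv}=0$ if $J=0$.

The partial sums of the counts are jointly distributed as $(F(y_j))_j$, where $F$ is a unit-rate Poisson process. We have
$$
\mathbf E\sup_{y\le2^i}(F(y)-y)_+\le\min\{2^i,\;2\cdot2^{i/2}\},
$$
by monotonicity of $F$ and by Doob's $L^2$ inequality. Summing over the intervals $(2^{i-1},2^i]$, $i\in\mathbb Z$, gives
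$$
\mathbf E\,Y_{uv}\le2^{2/3}\Big(\sum_{i\le0}2^{i/3}+2\sum_{i\ge1}2^{-i/6}\Big)<34. \tag{3}
$$
Define smoothed counts
$$
\tilde k_{e^j}=\int_{y_{j-1}}^{y_j}\Big(1+\tfrac23Y_{uv}\,y^{-1/3}\Big)dy .
$$
By the definition of $Y_{uv}$,
$$
\sum_{i\le j}\tilde k_{e^i}=y_j+Y_{uv}\,y_j^{2/3}\ge\sum_{i\le j}k_{e^i}\qquad\text{for every }j. \tag{4}
$$
Cauchy–Schwarz on each interval $(y_{j-1},y_j]$ gives
$$
\sum_j\frac{\tilde k_{e^j}^2}{x_{e^j}}\le\int_0^{x_{uv}}\Big(1+\tfrac23Y_{uv}\,y^{-1/3}\Big)^2dy=x_{uv}+2Y_{uv}x_{uv}^{2/3}+\tfrac43Y_{uv}^2x_{uv}^{1/3}. \tag{5}
$$

**Step 2: change of measure.** Suppose $N\ge1$. Let $\sum'$ denote a sum over trajectories all of whose states are visited. Since $k_{s_0}=N$, Lemma 1 gives the first inequality in
$$
1\le{\sum_{\tau\in\mathcal T}}'\;\frac{\prod_{t=1}^Tk_{e_t}}{\prod_{t=1}^{T-1}k_{s_t}}\le{\sum_{\tau\in\mathcal T}}'\;\frac{\prod_{t=1}^T\tilde k_{e_t}}{\prod_{t=1}^{T-1}k_{s_t}} . \tag{6}
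$$
For the second, fix the state sequence and all transitions except $e_t$. The choices of $e_t$ that put $\tau$ in $\mathcal T$ form an initial segment of the list from Step 1. By (4), we may therefore replace $k$ by $\tilde k$ one time step after another.

For visited $u\in\mathcal S_{t-1}$ and $v\in\mathcal S_t$, define the matrix entry
$$
B_t(u,v)=\frac1{\sqrt{x_ux_v}}\sum_{e:u\to v}\frac{\tilde k_e^2}{x_e}.
$$
Apply Cauchy–Schwarz to (6) with the weights $\lambda\bar\mu(\tau)=\prod_{t=1}^Tx_{e_t}\big/\prod_{t=1}^{T-1}x_{s_t}$. Since $x_{s_0}=x_{s_T}=\lambda$, we obtain
$$
1\le\lambda^2W(\mu)\sum_{\substack{s_1,\dots,s_{T-1}\\ \text{visited}}}\;\prod_{t=1}^TB_t(s_{t-1},s_t)\prod_{t=1}^{T-1}\Big(\frac{x_{s_t}}{k_{s_t}}\Big)^2 .
$$
The last product is at most $\prod_{s\text{ visited}}\max\{1,x_s/k_s\}^2$. The remaining sum is the $1\times1$ matrix $B_1\cdots B_T$. Writing $\|\cdot\|$ for the spectral norm, we conclude that
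$$
\mathbf 1_{\{N\ge1\}}(\Lambda-2\log\lambda)_+\le\sum_{t=1}^T\log^+\|B_t\|+2\sum_s\mathbf 1_{\{k_s\ge1\}}\log^+\frac{x_s}{k_s}. \tag{7}
$$
Here $\log^+=\max\{\log,0\}$, and the right side is read as $0$ when $N=0$.

**Step 3: bounding the matrix norms.** Let $\beta(x)=\min\{x^{1/6},x^{-1/12}\}$ and $b_t=\sum_{s\in\mathcal S_t}\beta(x_s)$.

The matrix with entries $x_{uv}/\sqrt{x_ux_v}$ has norm at most $1$. This follows from Cauchy–Schwarz, because $\sum_vx_{uv}\le x_u$ and $\sum_ux_{uv}\le x_v$. Put
$$
\rho_{uv}=Y_{uv}\,(x_ux_v)^{-1/6}\,\mathbf 1_{\{k_u\ge1,\;k_v\ge1\}} .
$$
Since $x_{uv}\le\sqrt{x_ux_v}$, inequality (5) gives
$$
0\le B_t(u,v)\le \frac{x_{uv}}{\sqrt{x_ux_v}}+2\rho_{uv}+\tfrac43\rho_{uv}^2 .
$$
The norm of a nonnegative matrix is monotone in its entries and is at most their sum. Therefore
$$
\|B_t\|\le1+\sum_{u,v}\big(2\rho_{uv}+\tfrac43\rho_{uv}^2\big)\le\Big(1+\sum_{u,v}\sqrt{2\rho_{uv}}\Big)^4 .
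$$
We have $\mathbf P(k_u\ge1,k_v\ge1)\le(\min\{1,x_u\}\min\{1,x_v\})^{1/2}$. By Cauchy–Schwarz and (3),
$$
\mathbf E\sqrt{2\rho_{uv}}\le\sqrt{68}\,(x_ux_v)^{-1/12}\,\mathbf P(k_u\ge1,k_v\ge1)^{1/2}\le9\beta(x_u)\beta(x_v).
$$
Jensen's inequality and $1+9bb'\le(1+3b)(1+3b')$ now yield
$$
\mathbf E\log^+\|B_t\|\le4\log(1+9b_{t-1}b_t)\le12(b_{t-1}+b_t). \tag{8}
$$

**Step 4: bounding the state factors.** Let $k\sim\mathrm{Poisson}(x)$. If $x\le1$, then $\mathbf 1_{\{k\ge1\}}\log^+(x/k)=0$. If $x>1$, this quantity is at most $2|x-k|/(k+1)$. Moreover,
$$
\mathbf E(x-k)^2=x,\qquad\mathbf E\frac1{(k+1)^2}\le\mathbf E\frac2{(k+1)(k+2)}\le\frac2{x^2},
$$
so its mean is at most $2\sqrt2\,x^{-1/2}$. In both cases,
$$
\mathbf E\big[\mathbf 1_{\{k\ge1\}}\log^+(x/k)\big]\le3\beta(x). \tag{9}
$$

**Step 5: averaging over sample sizes.** Take expectations in (7), and use (8), (9) and $\mathbf P(N\ge1)\ge1-\exp(-1)>0.6$. For every $\lambda\ge1$,
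$$
0.6\,(\Lambda-2\log\lambda)_+\le30\sum_s\beta(\lambda\mu(s)).
$$
Integrate over $\lambda\ge1$ against $d\lambda/\lambda$. Since $\int_0^\infty\beta(x)\,dx/x=6+12=18$, identity (1) gives $0.15\,\Lambda^2\le540\,n$. Hence $\Lambda\le60\sqrt n$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Graded instances

A *route* is the state sequence of a trajectory. Call a deterministic MDP with threshold $c=0$ *graded of order $L$* if it has exactly $L$ routes and the following properties hold.

1. Route $j$ has probability $q_j=2^{L-j}/(2^L-1)$ under $\mu_{\mathcal T}$. Some transition is used by exactly the trajectories on route $j$.
2. For $j<L$, route $j$ contains a *trap*. This is a run of $L$ steps, each offering one safe and one costly action with the same next state. A trajectory on route $j$ that takes a costly action in trap $j$ is not in $\mathcal T$.
3. Route $j+1$ also passes through trap $j$. Any route other than $j$ that uses a step of this trap uses all of it. On such a route, membership in $\mathcal T$ does not depend on the actions taken in the trap.

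**Lemma 2.** A graded instance of order $L\ge3$ has $W(\mu_{\mathcal T})\le q_L+(5/6)^L\le0.9^L$.

*Proof.* Let $Q\ge q_{j+1}=q_j/2$ be the total probability of the other routes through trap $j$. By properties 2 and 3, the imitation policy takes the costly action at each step of the trap with probability
$$
\frac{Q}{2(q_j+Q)}\ge\frac16 .
$$
Transition probabilities $\mu_{\mathcal T}(e)$ are preserved, so by property 1 the policy follows route $j$ with probability $q_j$. Given its route, its actions are independent. On route $j<L$ it therefore succeeds with probability at most $(5/6)^L$. This proves the first inequality.

The second holds at $L=3$. Increasing $L$ by one multiplies each term on its left by at most $5/6$. ∎

We give two graded instances with at most two actions per state. In both, $\ell_j=(L+1)^{j-1}$.

### C.2 The two-state ladder

There are $L$ blocks of $L+1$ steps each, and an upper and a lower lane. The process starts in the upper lane.

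- In block $j<L$, each of the first $L$ steps of the upper lane offers two actions, with rewards $0$ and $-\ell_j$. Both stay in that lane.
- The last step of block $j<L$ in the upper lane offers staying, with reward $0$, or moving to the lower lane, with reward $\ell_j-1$.
- In block $L$, the upper lane has one zero-reward action at each of the first $L$ steps. Its last step moves to the terminal state with reward $\ell_L-1$.
- Every step of the lower lane offers two zero-reward actions that stay in it. The lane ends at the terminal state.

Route $j$ leaves the upper lane in block $j$. Its losses in earlier blocks total at most $L\sum_{i<j}\ell_i=\ell_j-1$. A trajectory on this route is therefore in $\mathcal T$ exactly when it takes no costly action in block $j$. The number of such trajectories is
$$
2^{L(j-1)}\cdot2^{(L+1)(L-j)}=2^{L(L-1)}\cdot2^{L-j}.
$$
Take the first $L$ upper steps of block $j$ as trap $j$. The instance is then graded of order $L$, with at most two states per layer and horizon $L(L+1)$.

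### C.3 Staggered corridors

Fix an integer $1\le\sigma\le L$. The instance has three kinds of parts.

- **Corridors** $C_1,\dots,C_{L+1}$ are disjoint chains of $L$ steps. Each step of $C_j$, $j\le L$, offers rewards $0$ and $-\ell_j$. Each step of $C_{L+1}$ offers only reward $0$. Corridor $C_j$ starts in layer $j\sigma$ if $j$ is odd, and in layer $j\sigma+3L$ if $j$ is even.
- **Bridge** $j$, for $1\le j\le L$, is a separate chain from the end of the odd-indexed corridor among $C_j,C_{j+1}$ to the start of the even-indexed one. It has $2L\pm\sigma\ge L$ steps. Its first step has one action, with reward $L\ell_j$. Its last $L-j$ steps have two zero-reward actions each, and its other steps have one.
- **Two lanes** consist of single zero-reward actions. An entry lane starts at $s_0$, branches into each odd $C_j$ from layer $j\sigma-1$, and ends with the last such branch. The end of each even corridor leads in one step to an exit lane, which reaches the terminal state in layer $(L+1)\sigma+4L+1$.

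Every route uses exactly one bridge, and route $j$ passes through $C_j$ and $C_{j+1}$. Its reward $L\ell_j$ covers all possible losses in $C_j$, but it is smaller than $\ell_{j+1}$. A trajectory on route $j$ is thus in $\mathcal T$ exactly when it takes no costly action in $C_{j+1}$. There are $2^L\cdot2^{L-j}$ such trajectories. With $C_{j+1}$ as trap $j$, the instance is graded of order $L$.

The horizon is at most $7L\sigma$. Corridor $C_j$ and the interior of bridge $j$ together have at most one state per layer, all within layers $j\sigma$ to $j\sigma+4L$. Including the two lanes, each layer has at most $4L/\sigma+3\le7L/\sigma$ states.

### C.4 Completing the proof

Let $2\le S\le T$. Set $L=\lfloor\sqrt{ST}/14\rfloor$ and $\sigma=\lceil\sqrt{T/S}\rceil\le2\sqrt{T/S}$. Then $7L\sigma\le T$ and $7L/\sigma\le S$.

Suppose first that $L\ge3$. If $\sigma\le L$, use the staggered corridors. If $\sigma>L$, use the ladder, whose horizon satisfies $L(L+1)\le L\sigma\le T$. Pad the horizon to $T$ with forced zero-reward steps. Since $L\ge\frac34\cdot\frac{\sqrt{ST}}{14}$, Lemma 2 gives
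$$
W^*(S,m,T)\le0.9^L\le\exp(-\sqrt{ST}/400).
$$

If $L\le2$, then $\sqrt{ST}<42$. Use one state per layer and two steps, each offering rewards $0$ and $-1$, with $c=-1$, and pad as before. The imitation policy takes each costly action with probability $1/3$. Its performance is $8/9<\exp(-42/400)$.

The lower bound follows from Theorem 1(b), because $n\le S(T-1)+2\le ST$.

Finally, let $S\ge T$. The upper bound follows from the case $S=T$. For the lower bound, write $\mu=\mu_{\mathcal T}$. Jensen's inequality gives
$$
W(\mu)\ge\mathbf E_\mu[\bar\mu(\tau)]\ge\exp\big(\mathbf E_\mu\log\bar\mu(\tau)\big)\ge m^{-T},
$$
since each action has conditional entropy at most $\log m$ given the state. ∎

## Appendix D. Proof of Theorem 3

Use the graded instance of Section C.4. The lower bound is Lemma 1.

Let $N_j$ count the samples on route $j$. Let $N_j'\ge N_{j+1}$ count those on the other routes through trap $j$. Given the sampled routes, the numbers of costly choices at the $L$ steps of this trap are independent $\mathrm{Bin}(N_j',1/2)$ variables. The fitted policy follows route $j$ with probability $N_j/N$. Hence
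$$
\mathbf E\,W(\nu_N)\le q_L+\sum_{j<L}\mathbf E\bigg[\frac{N_j}N\Big(1-\frac{N_j'}{2(N_j+N_j')}\Big)^L\bigg],
$$
where terms with $N_j=0$ vanish.

If $4N_{j+1}\ge N_j$, the $L$-th power is at most $0.9^L$. For the remaining event, take $z=6/5$ in the multinomial generating function:
$$
\begin{aligned}
\mathbf E\Big[\frac{N_j}N\mathbf 1_{\{4N_{j+1}<N_j\}}\Big]
&\le\mathbf E\Big[\frac{N_j}Nz^{N_j-4N_{j+1}}\Big]\\
&=zq_j\Big(1+q_j(z-1)+\frac{q_j}2(z^{-4}-1)\Big)^{N-1}
\le\frac65q_j\Big(1-\frac{q_j}{20}\Big)^{N-1}.
\end{aligned}
$$
The intervals $(q_j/2,q_j]$ are disjoint, so these bounds sum to at most
$$
\frac{12}5\int_0^1\Big(1-\frac u{20}\Big)^{N-1}du\le\frac{48}N .
$$
Since $q_L\le0.9^L$, we obtain $\mathbf E\,W(\nu_N)\le48/N+2\cdot0.9^L$. This is at most $50/N$ when $N\le(10/9)^L$. ∎

## Appendix E. Proof of Theorem 4

### E.1 The factorial bound

Work on the support of $\mu$, and put $p=\mu(\mathcal T)$. Let $G_t(\omega)$ be the reward that trajectory $\omega$ collects after step $t$.

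Draw $\omega_1\sim\mu$. Given $\omega_1,\dots,\omega_t$, draw $\omega_{t+1}$ from $\mu$ conditioned on visiting $s_t(\omega_t)$. Each $\omega_t$ has law $\mu$. The trajectory that takes its $t$-th transition from $\omega_t$ has law $\bar\mu$, and its reward is
$$
r(\omega_1)+\sum_{t=1}^{T-1}\big[G_t(\omega_{t+1})-G_t(\omega_t)\big].
$$
Let $g_t(\omega)$ be the probability, given $\omega_t=\omega$, that $\omega_1\in\mathcal T$ and the first $t-1$ brackets are nonnegative. Then $g_1=\mathbf 1_{\mathcal T}$ and $W(\mu)\ge\mathbf E_\mu g_T$. With $s=s_t(\omega)$,
$$
g_{t+1}(\omega)=\frac1{\mu(s)}\sum_{\substack{\omega':\;s_t(\omega')=s\\ G_t(\omega')\le G_t(\omega)}}\mu(\omega')\,g_t(\omega'). \tag{10}
$$
Let $\phi_t(u)=(u-1+p)_+^t/t!$. We claim that every set $A$ of trajectories satisfies
$$
\mathbf E_\mu[g_t\mathbf 1_A]\ge\phi_t(\mu(A)). \tag{11}
$$
For $t=1$ this is the inequality $\mu(A\cap\mathcal T)\ge(\mu(A)-1+p)_+$.

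Assume (11) for $t$, and let $A_y=\{g_{t+1}\le y\}$ for $y\ge0$. For each $s\in\mathcal S_t$ visited by some member of $A_y$, choose such a member $\omega$ with the largest $G_t$. By (10), the members of $A_y$ through $s$ contribute at most $\mu(s)g_{t+1}(\omega)\le\mu(s)y$ to $\mathbf E_\mu[g_t\mathbf 1_{A_y}]$. Summing over $s$ and using (11) gives $\phi_t(\mu(A_y))\le y$.

Let $g^*$ be the quantile function of $g_{t+1}$ under $\mu$. For $y=g^*(u)$ we have $\mu(A_y)\ge u$, so $g^*(u)\ge\phi_t(u)$. Therefore
$$
\mathbf E_\mu[g_{t+1}\mathbf 1_A]\ge\int_0^{\mu(A)}g^*(u)\,du\ge\phi_{t+1}(\mu(A)).
$$
This proves (11). Taking $t=T$ and $\mu(A)=1$ gives $W(\mu)\ge p^T/T!$.

### E.2 Sharpness of the factorial bound

Fix $K\ge2$. Given labels $j_1,\dots,j_T\in\{0,\dots,K-1\}$, define
$$
\theta_t(j)=2^{jK^{t-1}}-1,\qquad z_1=2^{j_1K},\qquad z_t=2^{j_tK^t}\big(z_{t-1}-\theta_t(j_t)\big)\quad(t\ge2).
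$$
We claim that
$$
2^{j_tK^t}\le z_t\le2^{(j_t+1)K^t}-2\quad\text{if }j_1\ge\dots\ge j_t,\qquad z_t<0\quad\text{otherwise}.
$$
This holds for $t=1$. Suppose the two-sided bound holds at $t-1$. If $j_t\le j_{t-1}$, then $1\le z_{t-1}-\theta_t(j_t)\le2^{K^t}-2$, which gives the bound at $t$. If $j_t>j_{t-1}$, then $z_{t-1}-\theta_t(j_t)\le-1$. Negative values stay negative because $\theta_t\ge0$. This proves the claim.

We now realize this recursion with additive rewards. The first action chooses $h_0\in\{1,\dots,H\}$ together with $j_1$, and earns $2^{-h_0}$. The state in layer $t$, for $1\le t<T$, is the integer $h_t=h_{t-1}+j_tK^t$. Step $t\ge2$ chooses $j_t$ and earns $-2^{-h_{t-1}}\theta_t(j_t)$.

With $h_T$ defined by the same formula, the rewards telescope to $2^{-h_T}z_T$. For $c=0$, a trajectory is therefore in $\mathcal T$ exactly when its labels are nonincreasing.

Replace each first action with label $j$ by $M^{K-1-j}$ copies, and each last action with label $j$ by $M^j$ copies. A choice of $h_0$ and a nonincreasing label sequence then accounts for $M^{K-1-(j_1-j_T)}$ trajectories. As $M\to\infty$, the law of $(h_0,j_1,\dots,j_T)$ under $\mu_{\mathcal T}$ converges to that of a uniform $h_0$ and an independent, uniform common label.

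Put $D=K^{T+1}$. In this limit, consider an interior state $h$ with $D<h\le H$. For each $j$, the probability of visiting $h$ and then choosing label $j$ is $1/(HK)$. The imitation policy therefore chooses a uniform label at such states. A trajectory with $D<h_0\le H-D$ visits only such states. Consequently,
$$
\limsup_{M\to\infty}W(\mu_{\mathcal T})\le\frac{2D}H+\binom{K+T-1}TK^{-T}.
$$
Let $H\to\infty$ and then $K\to\infty$. The right side tends to $1/T!$, which proves part (a).

### E.3 One state per layer

Here $\bar\mu$ is the product of the marginals of $\mu$. Draw independent $\omega_0,\dots,\omega_{T-1}\sim\mu$. For $0\le i<T$, let $\tau_i$ take step $t$ from $\omega_{(i+t)\bmod T}$. Each $\tau_i$ has law $\bar\mu$, and their rewards sum to at least $Tc$. At least one of them lies in $\mathcal T$, so $W(\mu)\ge1/T$.

For sharpness, use labels $j\in\{0,\dots,K-1\}$ and $c=0$. At step 1, label $j$ has reward $(T-1)T^j$ and $M^{(T-1)(K-1-j)}$ copies. At each later step, it has reward $-T^j$ and $M^j$ copies.

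A trajectory is in $\mathcal T$ exactly when $j_t\le j_1$ for all $t$. Such a label sequence has multiplicity proportional to $M^{-\sum_{t\ge2}(j_1-j_t)}$. As $M\to\infty$, the constant sequences dominate with equal weights, so the imitator's labels become independent and uniform. Its performance tends to
$$
\frac1K\sum_{i=1}^K\Big(\frac iK\Big)^{T-1},
$$
which tends to $1/T$ as $K\to\infty$. This proves part (b). ∎
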